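# Rejecting Together: Tight Bounds on the Price of False Positives in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor defenses in decentralized learning (DL) let nodes reject suspicious updates, and they sometimes reject honest ones. The existing analysis assumes that every honest update is rejected with the same probability, whatever it contains. We assume only that this probability is at most $p$, and ask whether it matters that a sender's neighbors reach the same verdict.

With spectral gap $\gamma$, data heterogeneity $\varsigma^2$ and exact gradients, we show that the worst-case error floor has order $(p^2+\varepsilon^2/\gamma)\varsigma^2$ whenever $\varepsilon\lesssim\sqrt\gamma$. The effective rate $\varepsilon$ equals $p$ if neighbors may disagree. If verdicts are unanimous, it equals $p^2$ when rejection probabilities are fixed in advance, and $p^2\sqrt{\ln(1/p)}$ when they may depend on the models and the history. Unanimity therefore raises the tolerable false positive rate from $\gamma^{1/2}$ to $(\gamma/\ln(1/\gamma))^{1/4}$. The upper bounds cover non-convex stochastic optimization on regular graphs of any fixed degree. The matching lower bounds, including the logarithm, hold on 3-regular graphs.

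## 1 Introduction

In DL, nodes train a common model without a server. In each round, a node takes a gradient step on its own data and averages the result with the updates of its neighbors [3].

Averaging also spreads backdoors. The Argus defense of Biswas et al. [1] uses the fact that all neighbors of a sender see the same update. They compare the triggers they recover from it, and a neighbor rejects the update if enough others confirm its own finding. It then averages over the updates it accepted.

The convergence theorem of [1] gives all honest links one false positive rate, independent of the gradients. Rejections then preserve the network average in expectation. However, [1] also observes that false positives are caused by heterogeneous data. Their probability should therefore vary with the sender and its current model, which biases the average in every round.

The design of Argus suggests a question about this bias. A sender's neighbors already confer, yet each keeps its own verdict. *What would be gained if they shared one verdict, even without making it more accurate?* We determine the gain up to constant factors.

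**Contributions.**

1. We bound the drift caused by history-dependent rejections. Under unanimous verdicts, the part that the topology amplifies is second order in $p$, up to a factor $\sqrt{\ln(1/p)}$ (Section 4.1).
2. We derive a non-convex convergence rate, with linear speedup down to an explicit error floor (Section 4.2).
3. We prove matching lower bounds on the floor (Section 5).

## 2 Background and problem formulation

**Decentralized learning.** The $n$ nodes form a connected $d$-regular graph, $d\ge2$, with adjacency matrix $A$ and neighborhoods $N(i)$. The gossip matrix is $W=(I+A)/(d+1)$. Its second largest eigenvalue is at most $1-\gamma$, where $0<\gamma\le1$.

The local losses $f_i$ are $L$-smooth. Their average $f$ is bounded below by $f^*$, and
$$\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\varsigma^2\quad\text{for all }x.$$
Given the past, the stochastic gradients $g_i^t$ are independent, unbiased for $\nabla f_i(\theta_i^t)$, and have variance at most $\sigma^2$. All nodes start from the same model $x_0$, and $\Delta_0=f(x_0)-f^*$.

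**Filtered averaging.** Node $i$ broadcasts $Y_i^t=\theta_i^t-\eta g_i^t$ and rejects a set $\mathcal R_i^t\subseteq N(i)$. As in [1], it then computes
$$\theta_i^{t+1}=\frac1{d+1-|\mathcal R_i^t|}\Big(Y_i^t+\sum_{j\in N(i)\setminus\mathcal R_i^t}Y_j^t\Big).\tag{1}$$
We study
$$\mathrm{Err}_T=\frac1{nT}\sum_{t<T}\sum_i\mathbb E|\nabla f(\theta_i^t)|^2,$$
and call $\limsup_T\mathrm{Err}_T$ the *error floor*.

**Shortcomings of existing analyses.** The general theory of [4] requires doubly stochastic mixing. The link-failure analyses of [1,5] require uniform or symmetric failure probabilities that do not depend on the models. Chorus [2], a successor of Argus, includes a majority vote among a sender's neighbors, but has no convergence bound.

Robust aggregation theory does allow model-dependent errors. Peng et al. [6] treat errors of at most a fraction of the local spread, provided that this fraction is below the mixing gap. Their hypothesis must hold in every round, so it gains nothing from rejections being rare. Even a formal substitution of $p$ for that fraction would give at best a floor $p^2\varsigma^2/\gamma^2$, for $p\lesssim\gamma$.

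None of these analyses distinguishes unanimous from split verdicts. Appendix A discusses further work and the origins of our tools.

## 3 Design of unanimous verification

### 3.1 System and detector model

Like the convergence theorem of [1], we consider the phase in which attackers have been ejected and honest neighbors remain trusted. Let $\mathcal F_t$ contain everything that precedes the verdicts of round $t$, including $Y^t$ and the detectors' earlier random choices. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $z_j^t\in\{0,1\}$ indicate that at least one neighbor rejects $Y_j^t$.

**Assumption 1 (Detector of level $p$).** Given $\mathcal F_t$, the verdicts on different senders are independent, and $p_j^t:=\mathbb E_tz_j^t\le p$, where $0<p\le1/e$.

We distinguish three nested regimes and attach an *effective rate* $\varepsilon$ to each.

| Regime | Further restriction | $\varepsilon$ |
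|---|---|---|
| Split | None | $p$ |
| Unanimous | An update is rejected by all neighbors or by none | $p^2\sqrt{\ln(1/p)}$ |
| Oblivious unanimous | Unanimous, and the $p_j^t$ are deterministic | $p^2$ |

### 3.2 Workflow

Any detector can be made unanimous. A node that would reject $j$ sends one bit to the other neighbors of $j$, and they all reject. This uses the distance-two channels that Argus already has. It rejects more honest updates, but on any given history it leaves $z_j^t$, and hence the level, unchanged.

To see why this helps, set
$$P=A/d,\qquad R=I+\tfrac{d+1}dW,\qquad Q=I-PW=R(I-W).$$

**Insight 2.** Suppose that $j$ is the only rejected sender. If only $i$ rejects it, the sum of the models changes by $((WY)_i-Y_j)/d$, a first difference of $Y$. If all its neighbors reject it, the sum changes by $-(QY)_j$, a second difference.

Without noise or rejections, first differences can be of order $\eta\varsigma/\sqrt\gamma$, while second differences are of order $\eta\varsigma$. However, each rejection creates a disturbance with large second differences, which a later rejection can turn into drift. The analysis determines the strength of this interaction.

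## 4 Convergence analysis

We first bound the drift and then combine it with a descent argument. The proofs are in Appendix B. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$.

### 4.1 Drift bounds

For a family $X=(X_i)$ of vectors, write $\bar X$ for its average and $(\Pi X)_i=X_i-\bar X$. We use the inner product $\langle X,X'\rangle=\frac1n\sum_iX_i\cdot X_i'$ and its norm $\|\cdot\|$. The local spread $D(X)$ is given by
$$D(X)_i^2=\frac1{d+1}\sum_{j\in N(i)\cup\{i\}}|X_j-(WX)_i|^2.$$
For random sequences, put
$$[X,X']=\frac1T\sum_{t<T}\mathbb E\langle X^t,X'^t\rangle,\qquad\|X\|_T^2=[X,X],$$
and let $\partial X^t=X^t-X^{t-1}$, with $\partial X^0=0$. Finally, define
$$e^t=\theta^{t+1}-WY^t,\qquad\mathsf D=\|D(Y)\|_T,\qquad\mathsf G=\eta\|\Pi g\|_T.$$

**Proposition 3 (Drift).** In each regime, every square-integrable sequence $U$ adapted to $(\mathcal F_t)$ satisfies
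$$|[U,e]|\lesssim(\varepsilon\mathsf D+p\mathsf G)\|U\|_T+\sqrt p\,\mathsf D\big(\|D(U)\|_T+\|\partial U\|_T\big).$$

### 4.2 Convergence rates

**Theorem 4 (Convergence).** There is $c>0$ such that the following holds in each regime. Suppose that $\varepsilon\le c\sqrt\gamma$ and $0<\eta L\le c\gamma$. Put $V=\sigma^2+(\varsigma^2+p^2\sigma^2)/\gamma$. Then, for all $T\ge1$,
$$\mathrm{Err}_T\lesssim\frac{\Delta_0}{\eta T}+\frac{\eta L\sigma^2}n+\frac{\eta^2L^2V}\gamma+p^2(\sigma^2+\varsigma^2)+\frac{\varepsilon^2\varsigma^2}\gamma.$$

As $p\to0$, this becomes the standard bound for decentralized SGD [4]. Tuning $\eta$ gives the usual leading term $\sqrt{L\Delta_0\sigma^2/(nT)}$. The last two terms do not vanish with $\eta$.

## 5 Worst-case evaluation

Two questions remain. **(Q1)** Is the separation between split and unanimous verdicts real? **(Q2)** Is the factor $\sqrt{\ln(1/p)}$ necessary? Both answers are yes, already at the default degree of [1].

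**Theorem 5 (Lower bounds).** Let $d=3$. There is $c>0$ such that the following holds in each regime, for all parameters with $\varepsilon\le c\sqrt\gamma$ and $0<\eta L\le c\gamma$. There are a graph with gap at least $\gamma$, scalar quadratic losses, and a detector of level $p$ for which
$$\liminf_{T\to\infty}\mathrm{Err}_T\ge c\Big(p^2+\frac{\varepsilon^2}\gamma\Big)\varsigma^2.$$
In the split and unanimous regimes, $cp^2\sigma^2$ can be added to the right side.

The proof is in Appendix C. The split and oblivious bounds on the heterogeneity term use rates that are constant in time. In the split construction, every rejection is shared by two neighbors, as Argus requires when it asks for one confirmation. The logarithm arises when rates react to recent false alarms nearby.

**Corollary 6 (Tolerable false positive rate).** Let $d=3$, $\sigma=0$ and $\eta L\le c\gamma$, and fix a sufficiently small $\beta>0$. As $\gamma\to0$, the largest level that guarantees a floor of at most $\beta\varsigma^2$ has the following order, with constants depending on $\beta$.

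| Split | Unanimous | Oblivious unanimous |
|---|---|---|
| $\gamma^{1/2}$ | $(\gamma/\ln(1/\gamma))^{1/4}$ | $\gamma^{1/4}$ |

Sufficiency follows from Theorem 4. For necessity, apply Theorem 5 at $\varepsilon=c\sqrt\gamma$, and note that a detector of level $p$ also has every larger level.

## 6 Conclusions

Collaboration among a sender's neighbors has a benefit beyond better detection. If they share one verdict, the false positive rate that the topology amplifies falls from $p$ to $p^2\sqrt{\ln(1/p)}$, and this order is exact.

**Limitations and future work.** The results concern regular graphs after attackers have been ejected. They do not cover suspended neighbors or malicious witnesses. The level must hold conditionally on the model, which is stronger than a bound on the average false positive rate. The constants are not optimized, and we report no experiments.

The lower bounds concern rule (1), not all algorithms. For example, the average is preserved exactly if a rejected sender is notified and both endpoints move the weight of their edge onto themselves.

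## References

[1] S. Biswas, A. Boutet, D. Frey, R. Gaudel, R. Guerraoui, M. Jacovella, A.-M. Kermarrec, D. Lerévérend, F. Taïani, M. de Vos. Your neighbors know: Leveraging local neighborhoods for backdoor detection in decentralized learning. arXiv:2605.19969.

[2] S. Biswas et al. Backdoor mitigation in decentralized LLM fine-tuning. arXiv:2609.37367.

[3] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[5] E. Larsson, N. Michelusi. Unified analysis of decentralized gradient descent: A contraction mapping framework. arXiv:2503.14353.

[6] J. Peng, W. Li, S. Vlaski, Q. Ling. Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning. arXiv:2601.02682.

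[7] A. Dezhboro et al. Convergence of Byzantine-resilient gradient tracking via probabilistic edge dropout. arXiv:2604.00449.

[8] L. Liang, Y. Song, K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

[9] F. Fagnani, S. Zampieri. Average consensus with packet drop communication. SIAM J. Control Optim., 2009.

[10] P. Frasca, J. Hendrickx. On the mean square error of randomized averaging algorithms. Automatica, 2013.

[11] L. Saloff-Coste, J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.

[12] S. Olesker-Taylor, T. Sauerwald, J. Sylvester. Time-biased random walks and robustness of expanders. arXiv:2412.13109.

[13] T. Coulhon, L. Saloff-Coste. Puissances d'un opérateur régularisant. Ann. Inst. H. Poincaré Probab. Statist., 1990.

[14] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields, 2020.

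[15] T. Hytönen, A. Naor. Heat flow and quantitative differentiation. J. Eur. Math. Soc., 2019.

[16] V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. Proc. Amer. Math. Soc., 1995. See also E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Chapter 3.

[17] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[18] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.

[19] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. Ann. of Math., 2002.

## A Related work on biased averaging

Other protocols avoid bias by preserving the average [7] or by correcting row-stochastic mixing with further communication [8]. Consensus under random packet drops is studied in [9]. The idea of charging the movement of the average to the decrease in disagreement appears in [10], for schemes that preserve the average in expectation. Time-dependent perturbations of reversible chains are known to create drift [11,12].

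Analyticity of lazy random walks on $\ell^q$ is classical [13]. We need its dependence on $q$ near $1$. We obtain this from complex contractivity on two points, a device also used in [14]. Deriving square-function estimates from uniform convexity follows the approach of [15]. Our hard graph is a replacement product [19].

## B Proofs of Section 4

### B.1 Notation and basic estimates

We omit $t$ within a round. All second moments are finite for fixed $T$, by smoothness and induction. The norms $\|\cdot\|_q$ use counting measure. Put $K=\lceil\ln(1/p)\rceil$.

The spectrum of $W$ lies in $[-1+\frac2{d+1},1]$. Hence
$$\|D(X)\|^2=\|X\|^2-\|WX\|^2\asymp\langle X,(I-W)X\rangle,\tag{2}$$
and consequently
$$\sqrt\gamma\,\|\Pi X\|+\|(I-W)X\|+\|D(WX)\|\lesssim\|D(X)\|.\tag{3}$$

Let $r_i=|\mathcal R_i|$. Rule (1) gives the first equality below, and the second defines $\rho$:
$$e_i=\frac1{d+1-r_i}\sum_{j\in\mathcal R_i}\big((WY)_i-Y_j\big)=\frac1d\sum_{j\in\mathcal R_i}\big((WY)_i-Y_j\big)+\rho_i.\tag{4}$$
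We have $|e_i|\lesssim\mathbb I_{\{r_i\ge1\}}D(Y)_i$ and $|\rho_i|\lesssim\mathbb I_{\{r_i\ge2\}}D(Y)_i$. Assumption 1 therefore gives
$$\begin{aligned}\|\mathbb E_te\|&\lesssim p\|D(Y)\|,&\mathbb E_t\|e\|^2&\lesssim p\|D(Y)\|^2,\\\|\mathbb E_t\rho\|&\lesssim p^2\|D(Y)\|,&\mathbb E_t\|\rho\|^2&\lesssim p^2\|D(Y)\|^2.\end{aligned}\tag{5}$$

For each sender $j$, define $v_j$, supported on $N(j)$, by
$$v_j(i)=\frac1d\big((WY)_i-(PWY)_j\big).$$
Its entries sum to zero. The quantity $a_j=\sum_i|v_j(i)|$ satisfies $a_j\le\frac2d\sum_{i\in N(j)}|(WY)_i-Y_j|$, so $\|a\|\lesssim\|D(Y)\|$.

Under unanimous verdicts, (4) becomes
$$e=\sum_jz_jv_j-P(z\odot QY)+\rho,\tag{6}$$
where $\odot$ is the nodewise product. Write $\mathbf p=(p_j)$, and define
$$\xi^t=\sum_j(z_j^t-p_j^t)v_j^t,\qquad M^t=\sum_{s<t}QW^s\xi^{t-1-s}.$$
The $\xi^t$ are martingale differences, and $\|\xi\|_T\lesssim\sqrt p\,\mathsf D$.

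### B.2 Auxiliary lemmas

**Lemma 7.** Under unanimous verdicts, $\|M\|_T\lesssim\sqrt p\,\mathsf D$ and $\|QY-M\|_T\lesssim p\mathsf D+\mathsf G$.

*Proof.* For every eigenvalue $x$ of $W$,
$$\sum_{s\ge0}\big|(1+\tfrac{d+1}dx)(1-x)x^s\big|\lesssim1.$$
By Young's inequality in each eigenspace, convolution in time with $(QW^s)_s$ is bounded for $\|\cdot\|_T$. This proves the first claim.

Unrolling $Y^{t+1}=WY^t+e^t-\eta g^{t+1}$ gives
$$QY^t=\sum_{s<t}QW^se^{t-1-s}-\eta\sum_{s\le t}QW^s\Pi g^{t-s}.$$
Thus $\|QY\|_T\lesssim\sqrt p\,\mathsf D+\mathsf G$ and $\|QY-M\|_T\lesssim\|e-\xi\|_T+\mathsf G$. Finally, (5) and (6) give
$$\|e-\xi\|_T\lesssim p\mathsf D+\sqrt p\,\|QY\|_T\lesssim p\mathsf D+\mathsf G.\qquad\square$$

The next lemma uses two published facts, both for $1<q\le2$.

- A symmetric Markov semigroup extends to contractions on complex $L^q$ at all complex times $\zeta$ with $(2-q)|\operatorname{Im}\zeta|<2\sqrt{q-1}\operatorname{Re}\zeta$ [16].
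- In $L^q$, one has $\|x+y\|_q^2+\|x-y\|_q^2\ge2\|x\|_q^2+2(q-1)\|y\|_q^2$ [17].

Write $\|\nabla u\|_q^q=\sum_{i,j}P_{ij}|u_i-u_j|^q$.

**Lemma 8.** For $1<q\le2$ and $s\ge0$:

(a) $\|QW^s\|_{q\to q}\lesssim(q-1)^{-1/2}(s+1)^{-1}$.

(b) $\|QW^s\|_{1\to1}\lesssim(s+1)^{-1/2}$.

(c) $\sum_{s\ge0}\|\nabla W^su\|_q^2\lesssim(q-1)^{-1}\|u\|_q^2$ for every $u$.

*Proof.* (a) Let $\Omega$ be the set of $w\in\mathbb C$ for which
$$\frac12\begin{pmatrix}1+w&1-w\\1-w&1+w\end{pmatrix}$$
is a contraction on two-point complex $\ell^q$. This set is convex, contains $1$, and is invariant under $w\mapsto-w$.

Put $\phi=\sqrt{q-1}$. The first fact, applied to the semigroup $w=e^{-\zeta}$, shows that $e^{-1\pm\mathrm i\phi}\in\Omega$. Hence $\pm\mathrm ie^{-1}\sin\phi\in\Omega$, and $\Omega$ contains the rhombus with vertices $\pm1,\pm\mathrm i\phi/4$. In particular, it contains the disc of radius $\phi/(3d+3)$ about $w_0=-\frac{d-1}{d+1}$.

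Set $W_w=\frac{1+w}2I+\frac{1-w}2P$, so that $W_{w_0}=W$. For $w\in\Omega$, apply Jensen's inequality and pair $(i,j)$ with $(j,i)$:
$$\|W_wu\|_q^q\le\sum_{i,j}P_{ij}\Big|\frac{1+w}2u_i+\frac{1-w}2u_j\Big|^q\le\|u\|_q^q.$$
The derivative of $W_w^{s+1}$ at $w_0$ is $\frac{s+1}2(I-P)W^s$. By Cauchy's estimate, its norm is at most $(3d+3)/\phi$. Since $Q=\frac d{d+1}R(I-P)$ and $\|R\|_{q\to q}\le3$, (a) follows.

(b) A column of $QW^s$ has at most $(d+1)^{s+2}$ nonzero entries. Apply Hölder's inequality and (a) with $q=1+1/(s+1)$.

(c) Apply the second fact on directed edges, with measure $P_{ij}$, to $x=(u_i+u_j)/2$ and $y=(u_i-u_j)/2$. With Jensen's inequality, this gives
$$\big\|\tfrac12(I+P)u\big\|_q^2\le\|u\|_q^2-\tfrac{q-1}4\|\nabla u\|_q^2.$$
Since $W=\frac2{d+1}\cdot\frac{I+P}2+\frac{d-1}{d+1}P$, convexity yields
$$\|Wu\|_q^2\le\|u\|_q^2-\tfrac{q-1}{2(d+1)}\|\nabla u\|_q^2.$$
Apply this to $W^su$ and sum over $s$. $\square$

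The effect at node $o$ of an earlier rejection of $j$ is controlled by
$$\psi_s(o,j)=\max_{i\in N(j)}\big|(QW^s)_{oi}-(QW^s)_{oj}\big|.$$
Indeed, $v_j$ sums to zero, so
$$|(QW^sv_j)_o|\le\psi_s(o,j)\,a_j.\tag{7}$$
By Lemma 8(b) and the symmetry of $QW^s$, all row and column sums of $\psi_s$ are $O((s+1)^{-1/2})$.

**Lemma 9.** Let $\hat\psi_s=\psi_s\mathbb I_{\{\psi_s>p^2\}}$, entrywise. The operator $(\mathcal Ba)^t=\sum_{s<t}\hat\psi_sa^{t-1-s}$ satisfies $\|\mathcal Ba\|_T\lesssim\sqrt K\|a\|_T$.

*Proof.* View $\mathcal B$ as a nonnegative matrix indexed by pairs (node, round). We split it according to the lag $s$. By Schur's test, the norm of each part is at most the geometric mean of its largest row sum and largest column sum.

For the lags $s<K$, both sums are $O(\sqrt K)$.

For the other lags, take $q=1+1/K$. If $x\ge0$ and $\|x\|_q\lesssim1$, then
$$\sum_ix_i\mathbb I_{\{x_i>p^2\}}\le p^{-2/K}\|x\|_q^q\lesssim\|x\|_q.\tag{8}$$
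This applies to every row and column of $\psi_s$. Consider the block $r\le s<2r$.

*Columns.* Lemma 8(a) gives $\|\psi_s(\cdot,j)\|_q\lesssim\sqrt K/r$. By (8), the block has column sums $O(\sqrt K)$.

*Rows.* Let $u$ be column $o$ of $QW^r$. Then $\|u\|_q\lesssim\sqrt K/r$ and $\|\psi_s(o,\cdot)\|_q\lesssim\|\nabla W^{s-r}u\|_q$. By (8), Cauchy–Schwarz and Lemma 8(c), the row sums of the block are
$$\lesssim\sqrt{rK}\,\|u\|_q\lesssim K/\sqrt r.$$

The block therefore has norm $O(K^{3/4}r^{-1/4})$. Summing over $r=K,2K,4K,\dots$ gives $O(\sqrt K)$. $\square$

### B.3 Proof of Proposition 3

Since $U$ is adapted, we may replace $e^t$ by $\mathbb E_te^t$. The split case then follows from (5). In the other two regimes, (6) gives
$$\mathbb E_te=\sum_jp_jv_j-P(\mathbf p\odot QY)+\mathbb E_t\rho.$$
The last term contributes $O(p^2\mathsf D\|U\|_T)$. The first contributes $O(p\mathsf D\|D(U)\|_T)$, because $\sum_iU_i\cdot v_j(i)=\sum_i(U_i-U_j)\cdot v_j(i)$. By Lemma 7, replacing $QY$ by $M$ in the middle term costs $O(p(p\mathsf D+\mathsf G)\|U\|_T)$. It remains to bound $[PU,\mathbf p\odot M]$.

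**Delaying the test sequence.** Put $m=\lceil1/p\rceil$ and $\hat U^t=PU^{\max(t-m,0)}$. Then $\|PU-\hat U\|_T\le m\|\partial U\|_T$. Replacing $PU$ by $\hat U$ costs at most
$$pm\|\partial U\|_T\|M\|_T\lesssim\sqrt p\,\mathsf D\|\partial U\|_T.$$
Also $\|\hat U\|_T\le\|U\|_T+m\|\partial U\|_T$ and $\varepsilon m\lesssim\sqrt p$. So it suffices to prove
$$|[\hat U,\mathbf p\odot M]|\lesssim\varepsilon\mathsf D\|\hat U\|_T.\tag{9}$$
With $\tau=t-1-s$, write
$$M_o^t=\sum_{s<t}\sum_j(z_j^\tau-p_j^\tau)(QW^sv_j^\tau)_o.\tag{10}$$
The summands are orthogonal in $L^2$. For different rounds this is the martingale property, and within a round it is conditional independence.

**Lags $s\ge m$.** By Lemma 8(a) with $q=2$, this part of $M$ has squared norm at most
$$\sum_{s\ge m}\|QW^s\|_{2\to2}^2\|\xi\|_T^2\lesssim p^2\mathsf D^2.$$
Its contribution to (9) is $O(p^2\mathsf D\|\hat U\|_T)$.

**Lags $s<m$.** Now $\hat U^t$ is $\mathcal F_\tau$-measurable. In the oblivious regime, $\mathbf p$ is deterministic, so these terms contribute zero and (9) follows.

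In the unanimous regime, first take the terms with $\psi_s(o,j)\le p^2$. For fixed $s$ and $j$, the sum of $\psi_s(o,j)^2$ over such $o$ is $O(p^2)$. By orthogonality and (7), this part of $M$ has squared norm $O(p\cdot m\cdot p^2\mathsf D^2)=O(p^2\mathsf D^2)$. It again contributes $O(p^2\mathsf D\|\hat U\|_T)$.

For the remaining terms, take absolute values. Use $p_o^t\le p$, then (7) and $\mathbb E_\tau|z_j^\tau-p_j^\tau|\le2p$. By Lemma 9, their contribution is at most
$$2p^2\big[|\hat U|,\mathcal Ba\big]\lesssim p^2\sqrt K\,\mathsf D\|\hat U\|_T.$$
This proves (9). $\square$

### B.4 Proof of Theorem 4

The implicit constants below do not depend on $c$. Since $p^2\le\varepsilon\le c$, we have $p\le\sqrt c$.

**Consensus.** Let $\mathsf X=\|\Pi\theta\|_T$. From $\theta^{t+1}=WY^t+e^t$, $\Pi\theta^0=0$, (3) and (5), we get $\mathsf X\lesssim\mathsf D/\sqrt\gamma$. The centered family of true local gradients has norm at most $\varsigma+L\|\Pi\theta^t\|$. Hence
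$$\mathsf G\le\eta(\sigma+\varsigma+L\mathsf X)\le\eta(\sigma+\varsigma)+O(c\sqrt\gamma\,\mathsf D).\tag{11}$$

Take $U=\Pi WY$. By (2),
$$\|\Pi\theta^{t+1}\|^2\le\|\Pi Y^t\|^2-\|D(Y^t)\|^2+2\langle U^t,e^t\rangle+\|e^t\|^2.$$
Expand $\Pi Y^t=\Pi\theta^t-\eta\Pi g^t$, use unbiasedness, and sum over $t$. This gives
$$\mathsf D^2\le2[U,e]+O(p\mathsf D^2)+2\eta\mathsf X(\varsigma+L\mathsf X)+\mathsf G^2.$$

By (3), $\|U\|_T\lesssim\mathsf D/\sqrt\gamma$ and $\|D(U)\|_T\lesssim\mathsf D$. The recursion for $Y$ gives $\|\partial U\|_T\lesssim\mathsf D+\mathsf G$. Proposition 3 then yields
$$|[U,e]|\lesssim\Big(\frac\varepsilon{\sqrt\gamma}+\sqrt p\Big)\mathsf D^2+\Big(\frac p{\sqrt\gamma}+\sqrt p\Big)\mathsf G\mathsf D.$$
Together with (11), these bounds give $\mathsf D^2\lesssim c^{1/4}\mathsf D^2+\eta\sqrt V\mathsf D+\eta^2V$. For small $c$, it follows that
$$\mathsf D^2\lesssim\eta^2V,\qquad\mathsf X^2\lesssim\eta^2V/\gamma,\qquad\mathsf G^2\lesssim\eta^2(\sigma^2+\varsigma^2).\tag{12}$$
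The last bound uses $\gamma V\lesssim\sigma^2+\varsigma^2$.

**Descent.** Now take $U_i^t=\nabla f(\bar\theta^t)$ for all $i$, and put $\mathsf N=\|U\|_T$. We have $\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t+\bar e^t$, so
$$\mathsf S^2:=\frac1T\sum_{t<T}\mathbb E|\bar\theta^{t+1}-\bar\theta^t|^2\lesssim\eta^2\Big(\mathsf N^2+L^2\mathsf X^2+\frac{\sigma^2}n\Big)+p\mathsf D^2.$$
Smoothness and telescoping give
$$\eta\mathsf N^2\le\frac{\Delta_0}T+\eta L\mathsf N\mathsf X+[U,e]+\frac L2\mathsf S^2.$$
Here $D(U)=0$ and $\|\partial U\|_T\le L\mathsf S$. Proposition 3 therefore gives
$$|[U,e]|\lesssim(\varepsilon\mathsf D+p\mathsf G)\mathsf N+Lp\mathsf D^2+L\mathsf S^2.$$
Absorbing the terms in $\mathsf N$ and using (12), we obtain
$$\mathsf N^2\lesssim\frac{\Delta_0}{\eta T}+\frac{\eta L\sigma^2}n+\frac{\eta^2L^2V}\gamma+\varepsilon^2V+p^2(\sigma^2+\varsigma^2)+\eta LpV.$$
The theorem now follows from
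$$\eta LpV\le\frac{\eta^2L^2V}\gamma+p^2\gamma V,\qquad\varepsilon^2V\lesssim p^2\sigma^2+\frac{\varepsilon^2\varsigma^2}\gamma,\qquad\mathrm{Err}_T\le2\mathsf N^2+2L^2\mathsf X^2.\qquad\square$$

## C Proof of Theorem 5

Take $f_i(x)=\frac L2x^2-h_ix$, where $\bar h=0$ and $\|h\|\le\varsigma$, and start at $0$. With bounded noise, the iterates are uniformly bounded in time, since (1) is an average and $0<\eta L\le1$.

We have $\bar\theta^{t+1}=(1-\eta L)\bar\theta^t+\bar e^t$, up to a noise term of mean zero. Hence $\eta L[\mathbf1,\theta]=[\mathbf1,e]+o(1)$, and Jensen's inequality gives
$$\liminf_T\mathrm{Err}_T\ge\eta^{-2}\liminf_T[\mathbf1,e]^2.\tag{13}$$
It suffices to attain each term of the claimed bound on a separate instance.

### C.1 The terms without a spectral gap

Use the complete graph on four nodes, whose gap is $1$. Only node 1 is ever rejected, and unanimously. If $\zeta^t$ denotes the gradient noise and $\bar e^{-1}=0$, then (4) gives
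$$\bar e^t=\frac{z_1^t}4(\bar Y^t-Y_1^t)=\frac{z_1^t}4\Big((1-\eta L)\bar e^{t-1}+\eta(\zeta_1^t-\bar\zeta^t-h_1)\Big).$$

- With no noise, $h=(-\varsigma,\varsigma,0,0)$ and $p_1^t=p$, induction gives $\mathbb E\bar e^t\ge p\eta\varsigma/4$.
- With $h=0$, independent uniform noises $\pm\sigma$ and $p_1^t=p\,\mathbb I_{\{\zeta_1^t>0\}}$, it gives $\mathbb E\bar e^t\ge3p\eta\sigma/32$.

By (13), these instances attain $p^2\varsigma^2$ and $p^2\sigma^2$.

From now on gradients are exact and $\varsigma>0$. Put $B=\eta\varsigma/\sqrt\gamma$. We must achieve $|[\mathbf1,e]|\gtrsim\varepsilon B$ for large $T$.

We fix a small absolute constant $\delta$, and then take $c$ small in terms of $\delta$. In particular, $p\le\delta$ and $\ln(1/p)\ge\delta^{-2}$. Implicit constants depend on neither $\delta$ nor $c$. We may assume
$$p\sqrt\gamma\le\delta\varepsilon,\qquad\text{that is,}\qquad p\eta\varsigma\le\delta\varepsilon B,\tag{14}$$
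since otherwise the first instance above already suffices. This also gives $\gamma\le\delta^2$.

### C.2 The hard graph

Let $N-1$ be a prime congruent to $1$ modulo $4$. By [18], there is a connected bipartite $N$-regular graph $H$ with girth at least $N$ and second largest adjacency eigenvalue at most $2\sqrt{N-1}$. Split its edges into perfect matchings, viewed as involutions $\iota_k$ for $k\in\mathbb Z_N$.

Our graph has a node $j=(x,k)$ for each vertex $x$ of $H$ and each *layer* $k\in\mathbb Z_N$. Its neighbors are $j^\pm=(x,k\pm1)$ and $j^0=(\iota_kx,k)$. A cycle either goes once around a ring $\{x\}\times\mathbb Z_N$ or projects to a closed trail of $H$. So the girth is at least $N$.

The gap is $\gtrsim N^{-2}$. Functions constant on layers form an invariant subspace, on which the gap is $\lambda=\sin^2(\pi/N)$. On its orthogonal complement, each layer $u_k$ has mean zero, so
$$\sum_l\|u_k-u_k\circ\iota_l\|_2^2\ge2\big(N-2\sqrt{N-1}\big)\|u_k\|_2^2\ge\frac N2\|u_k\|_2^2.$$
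Moreover, $\|u_k-u_k\circ\iota_l\|_2\le2\|u_k-u_l\|_2+\|u_l-u_l\circ\iota_l\|_2$. Summing over $k$ and using Cauchy–Schwarz along the rings gives
$$\frac N2\|u\|_2^2\le8N^3\sum_l\|u_{l+1}-u_l\|_2^2+2N\sum_l\|u_l-u_l\circ\iota_l\|_2^2.$$
This proves the claim. By the prime number theorem in arithmetic progressions, we can choose $N\asymp\gamma^{-1/2}$ so that the gap is at least $\gamma$.

Set $h_{(x,k)}=\varsigma\cos(2\pi k/N)$, so that $Wh=(1-\lambda)h$. The broadcasts satisfy
$$Y^{t+1}=(1-\eta L)(WY^t+e^t)+\eta h.$$
Without rejections, the fixed point is $Y^*=\eta h/(\lambda+\eta L(1-\lambda))$, whose denominator is of order $\gamma$. Write $y_k$ for its value on layer $k$. Then
$$\|(I-W)Y^*\|_\infty\le\eta\varsigma,\qquad|y_{k+1}-y_k|\lesssim B,\qquad y_k-y_{k+1}\gtrsim B\ \text{ for }\tfrac N8\le k\le\tfrac{3N}8.\tag{15}$$
By (12), $\mathsf D\lesssim B$ and $\mathsf G\lesssim\eta\varsigma$.

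**Lemma 10.** For any detector in the regime considered, $Z=Y-Y^*$ satisfies $\|D(Z)\|_T\le\delta B$ for all large $T$.

*Proof.* We have $Z^{t+1}=(1-\eta L)(WZ^t+e^t)$. With $U=\Pi WZ$, (2) and telescoping give
$$\|D(Z)\|_T^2\le2[U,e]+\|e\|_T^2+o(1).$$
We already know that $\|D(Z)\|_T\lesssim B$. As in Appendix B.4, it follows that $\|U\|_T\lesssim B/\sqrt\gamma$ and $\|D(U)\|_T+\|\partial U\|_T\lesssim B$. Proposition 3 bounds the right side by $O((\varepsilon/\sqrt\gamma+\sqrt p)B^2)+o(1)$. Take $c$ small. $\square$

### C.3 Split verdicts

Independently for each sender $j$ and each round, with probability $p$, let two neighbors reject $j$. They are $j^0$ and whichever of $j^\pm$ has the larger value of $Y^*$, with ties broken in a fixed way.

Then $\mathbb E_t\bar e^t$ is a fixed linear function of $Y^t$. By (5) and Lemma 10, evaluating it at $Y^*$ changes $[\mathbf1,e]$ by $O(\delta pB)$. Thus (4) gives
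$$[\mathbf1,e]=\frac p{3n}\sum_j\Big((1-\lambda)\big(Y_{j^0}^*+\max(Y_{j^+}^*,Y_{j^-}^*)\big)-2Y_j^*\Big)+O(\delta pB).$$
Since $Y^*$ has mean zero, the main term equals
$$\frac{p(1-\lambda)}{6N}\sum_k|y_{k+1}-y_{k-1}|,$$
which is $\gtrsim pB$ by (15). This proves the split case.

### C.4 Oblivious unanimous verdicts

Take rates $p_j\in\{0,p\}$ that are constant in time. The recursion for $\mathbb EY^t$ is then an affine contraction in the sup norm. So $\mathbb EY^t$, $\mathbb Ee^t$ and $\mathbb E\bar\rho^t$ have limits, which we call $Y^\infty$, $b$ and $\rho^\infty$. In particular, $[\mathbf1,e]\to\bar b$.

By Jensen's inequality, $\|D(Y^\infty-Y^*)\|\le\delta B$. Centering the recursion $Y^{t+1}=WY^t+e^t-\eta g^{t+1}$ and taking limits also gives $\|(I-W)Y^\infty-\Pi b\|\lesssim\eta\varsigma$.

Averaging (6) yields $\bar b=-\langle\mathbf p,QY^\infty\rangle+\rho^\infty$. With $Q=R(I-W)$ and (14), this becomes
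$$(1+O(p))\,\bar b=-\langle\mathbf p,Rb\rangle+\rho^\infty+O(\delta p^2B).\tag{16}$$
Define
$$b_i^*=\frac13\sum_{j\in N(i)}p_j(Y_i^*-Y_j^*),\qquad\Gamma=\frac1n\sum_i\sum_{\substack{j,j'\in N(i)\\j\ne j'}}p_jp_{j'}(Y_i^*-Y_j^*),$$
where the inner sum in $\Gamma$ is over ordered pairs.

By (4), (5) and (15), $\|b-b^*\|\lesssim\delta pB$. When exactly two neighbors are rejected, the coefficient in $\rho_i$ is $\frac12-\frac13=\frac16$. Hence $\rho^\infty=\Gamma/6+O(\delta p^2B)$.

For $d=3$, we have $R=\frac43I+\frac13A$. Antisymmetry gives $\langle\mathbf p,b^*\rangle=0$, so
$$\langle\mathbf p,Rb^*\rangle=\frac\Gamma9+\frac1{9n}\sum_jp_j^2\sum_{i\in N(j)}(Y_i^*-Y_j^*)=\frac\Gamma9+O(p^2\eta\varsigma).$$
Therefore (16) reads
$$(1+O(p))\,\bar b=\frac\Gamma{18}+O(\delta p^2B).$$

It remains to choose the rates. For each $k\in\{0,\dots,N-1\}$ with $k\equiv3\pmod4$, take a set $J_k$ of vertices of $H$. Give rate $p$ to $(x,k)$ for $x\in J_k$, and to $(x,k-1)$ for $x\notin J_k$. All other rates are zero.

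No node $i$ has positive rates at both $i^+$ and $i^-$. So, if $\mathrm{cut}_l(J)$ counts the edges of matching $l$ that leave $J$, then
$$\Gamma=\frac{p^2}n\sum_{k\equiv3}(y_k-y_{k-1})\big(\mathrm{cut}_k(J_k)-\mathrm{cut}_{k-1}(J_k)\big).$$
Choosing a random endpoint of each edge of one matching cuts all of that matching and, in expectation, half of the other. We can therefore give the difference of cuts either sign, with magnitude at least $n/(4N)$. Matching signs and using (15) gives $\Gamma\gtrsim p^2B$. Hence $\bar b\gtrsim p^2B$, which proves the oblivious case.

### C.5 Unanimous verdicts

By (14), $N\gtrsim1/(p\sqrt K)$. For small $c$, every ball of radius $K+3$ is therefore a tree.

**Lemma 11.** If $v$ is supported on $N(j)$ and sums to zero, then
$$\sum_{s<K}\|QW^sv\|_1\gtrsim\sqrt K\,\|v\|_1.$$

*Proof.* Consider the walk on $\mathbb Z$ that starts at $1$, takes steps $+1,0,-1$ with probabilities $\frac12,\frac14,\frac14$, and is killed at $0$. It survives forever with probability $\frac12$. Let $\mu_s(l)$ be the probability that it is alive at $l$ at time $s$.

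For $s\le K+1$, induction shows two things. First, $(W^sv)_j=0$, because $v$ sums to zero. Second, the sum of $W^sv$ over the nodes at distance $l$ from $j$, in the branch through $i\in N(j)$, equals $v(i)\mu_s(l)$.

Put $\nu_s=\mu_s+\frac43\mu_{s+1}$, which has mass at least $\frac76$. Since $QW^s=RW^s-RW^{s+1}$,
$$\|QW^sv\|_1\ge\|v\|_1\|\nu_s-\nu_{s+1}\|_1.$$
By Chebyshev's inequality for the unkilled walk, there is an absolute constant $C$ such that, for $s\le K$, the measure $\nu_s$ has mass at most $\frac1{12}$ outside the interval $s/4\pm C\sqrt K$. Thus $\|\nu_s-\nu_{s'}\|_1\ge1$ whenever $s,s'\le K$ and $|s-s'|>8C\sqrt K$. As $K$ is large, $[0,K]$ contains $\gtrsim\sqrt K$ consecutive intervals of this length. Apply the triangle inequality on each. $\square$

**The detector.** Let $v_j^*$ be $v_j$ evaluated at $Y^*$, and put $\alpha_s(o,j)=(QW^sv_j^*)_o$. Draw independent uniform variables $u_j^t\in[0,1]$, and call $(j,t)$ a *seed* if $u_j^t\le p/2$.

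Let $\omega_o^t\in\{0,1\}$ indicate that some $(j,t-1-s)$ with $0\le s<\min(K,t)$ and $\alpha_s(o,j)>0$ is a seed. All neighbors reject $o$ at round $t$ exactly when
$$u_o^t\le(1+\omega_o^t)\,p/2.$$
This detector is unanimous and has level $p$.

Since $\alpha_s(o,j)=0$ beyond distance $s+3$, a union bound gives $\mathbb P(\omega_o^t=1)\le6K2^Kp\le\delta$ for small $c$.

**The drift.** We have $\mathbf p=\frac p2(\mathbf1+\omega)$ and $\langle\mathbf1,QY\rangle=0$. So (5), (6), Lemma 7 and (14) give
$$[\mathbf1,e]=-\frac p2[\omega,M]+O(p^2B+p\eta\varsigma)=-\frac p2[\omega,M]+O(\delta\varepsilon B).\tag{17}$$

Expand $M$ as in (10). A term with $s\ge K$ has mean zero and is independent of $\omega^t$, so it contributes nothing. In the other terms, replace $v_j^\tau$ by $v_j^*$. By Lemmas 8(b) and 10, this changes $[\omega,M]$ by at most
$$O\Big(p\sum_{s<K}\|QW^s\|_{1\to1}\|D(Z)\|_T\Big)=O(\delta p\sqrt KB).$$

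Now fix $t\ge K$, $s<K$ and $\tau=t-1-s$.

- If $\alpha_s(o,j)>0$, a seed at $(j,\tau)$ forces $\omega_o^t=z_j^\tau=1$. Hence $\mathbb E[\omega_o^t(z_j^\tau-p_j^\tau)]\ge p/2-\delta p$.
- If $\alpha_s(o,j)<0$, then $\omega_o^t$ is independent of $u_j^\tau$. Since $z_j^\tau\le\mathbb I_{\{u_j^\tau\le p\}}$, the same expectation is at most $\delta p$.

Because $\sum_o\alpha_s(o,j)=0$, the positive entries carry half of $\|QW^sv_j^*\|_1$. It follows that
$$[\omega,M]\ge\Big(\frac14-\delta\Big)\frac pn\sum_j\sum_{s<K}\|QW^sv_j^*\|_1-O(\delta p\sqrt KB)-o(1).$$
For $j$ in layer $k$, we have $\|v_j^*\|_1\ge\frac{1-\lambda}3|y_{k+1}-y_{k-1}|$. Lemma 11 and (15) now give $[\omega,M]\gtrsim p\sqrt KB$ for small $\delta$ and large $T$.

By (17), $|[\mathbf1,e]|\gtrsim p^2\sqrt KB\ge\varepsilon B$. Together with (13), this completes the proof of Theorem 5. $\square$
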